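# Sharp Thresholds for the Weight of the Potential in a Potential Reduction Algorithm for Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

The potential reduction algorithm for a generalized Nash equilibrium problem (GNEP) with $m$ constraints contains a weight $\zeta>m$ whose value is irrelevant for global convergence. We ask for which weights the algorithm is fast. We consider runs that start with equal slacks for repeated constraints, use rapidly vanishing centering parameters, and accumulate at a regular, possibly nonisolated, KKT point. With the adaptive backtracking factor of Dreves, all such runs converge superlinearly if and only if $\zeta\le m+\frac12$. With a fixed backtracking factor $\eta$ and Armijo constant $\gamma$, linear convergence is guaranteed below $m+\min\{1,1/(2\eta(1-\gamma))\}$ and can fail for every weight above this value. If the constraints are convex in all variables, no restriction on $\zeta$ is needed. For large weights, in contrast, one direction of negative curvature of one constraint produces a relatively open set of starting points with only polynomial convergence, and we compute the exponent. In particular, the published linear and superlinear convergence theorems for $\zeta\in(m,2m)$ do not hold on that whole interval.

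*Keywords:* Generalized Nash equilibrium problem, potential reduction algorithm, Armijo rule, rate of convergence, sublinear convergence.

*2020 Mathematics Subject Classification:* 90C30, 90C51, 91A10, 65K05.

## 1. Introduction

Many algorithms for generalized Nash equilibrium problems (GNEPs) work on the concatenated KKT conditions of the players, see the survey [7]. Locally fast methods include the LP-Newton method [6], the hybrid method of [4], and the sequential complementarity method of [1]. A standard globally convergent method is the potential reduction algorithm, which goes back to [9, 12] and was adapted to GNEPs in [5]. Its potential function contains a weight $\zeta$. Global convergence only requires that $\zeta$ exceeds the number $m$ of constraints.

The speed of this algorithm was studied by Dreves [2, 3]. Under a regularity condition that allows shared constraints, and for rapidly vanishing centering parameters, Theorems 4.12 and 5.2 of [3] assert two rates for all $\zeta\in(m,2m)$: linear convergence for a fixed backtracking factor $\eta$, and superlinear convergence for an adaptive one. This raises the question whether an upper bound on $\zeta$ is really needed and, if so, what the best bound is.

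We answer this question with the same conditions on the starting point and the centering parameters, and with a weaker regularity condition (Assumption 3.2). Let $\gamma$ be the Armijo constant.

- The adaptive rule guarantees superlinear convergence if and only if $\zeta\le m+\frac12$.
- For the fixed rule, the threshold for linear convergence is $\zeta^*=m+\min\{1,\frac1{2\eta(1-\gamma)}\}$. We leave the single value $\zeta=\zeta^*$ undecided when $2\eta(1-\gamma)\ge1$.
- For $\zeta>m+\frac12$, the error after $k$ iterations is still $\mathcal O(k^{-1/(2(\zeta-m)-1)})$. For the adaptive rule this exponent is sharp in the limit $\gamma\to0$.
- If all constraints are convex in the full strategy vector, both fast rates hold for every $\zeta>m$.
- If the Hessian of some constraint, active or not, has a negative eigenvalue at a regular KKT point, then all large weights lead to stepsizes of order $1/k$ from a relatively open set of nearby starting points. We determine the exponent of the resulting polynomial rate.

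Thus the interval of safe weights has length at most one, whatever $m$ is, and the two theorems of [3] are not correct as stated. Remark 4.5 locates the error, and Example 7.1 is a quadratic counterexample that satisfies all assumptions of [3].

We use the basic estimates for the search direction from [2, 3], which we derive again in a sharper form. For monotone linear complementarity problems, Monteiro and Wright [10] showed that potential reduction is compatible with superlinear convergence. Our argument for $\zeta\le m+\frac12$ follows their idea that a small weight keeps the iterates nearly centered. The slow runs are related to the Maratos effect [8], in which curvature blocks full steps, and to the jamming of interior point methods found by Wächter and Biegler [11]. Unlike in [11], our iterates do converge to a solution, at which the Jacobian may even be nonsingular.

Section 2 describes the algorithm, and Section 3 states our assumptions. Section 4 analyzes the direction and the linesearch. Section 5 proves the convergence rates, and Section 6 constructs slow runs. Section 7 contains two examples, which complete the proof of the thresholds. We conclude in Section 8.

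## 2. The potential reduction algorithm

Player $\nu\in\{1,\dots,N\}$ controls the block $x^\nu$ of $x\in\mathbb R^n$ and solves
$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le0 .$$
All functions are $C^2$ with locally Lipschitz second derivatives. Let $g=(g_1,\dots,g_m)$, $m\ge1$, list the constraints of all players, so that a shared constraint occurs several times. Put $E(x):=\operatorname{blockdiag}(\nabla_{x^1}g^1(x),\dots,\nabla_{x^N}g^N(x))$, with columns $E_i$, and
$$F(x,\lambda):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N+E(x)\lambda .$$
The KKT points are the solutions $z=(x,\lambda,w)$ of
$$H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ \lambda\circ w\end{pmatrix}=0,\qquad\lambda\ge0,\quad w\ge0. \tag{1}$$
With the Euclidean norm, we abbreviate
$$r:=\|H(z)\|,\qquad h_i:=H_{n+i}(z)\quad(i=1,\dots,2m),\qquad\underline h:=\min_ih_i,\qquad\mu:=\frac1{2m}\sum_{i=1}^{2m}h_i .$$
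An additional index $k$ denotes evaluation at the iterate $z^k$. On $Z_I:=\{z\mid\lambda>0,\ w>0,\ g(x)+w>0\}$ the potential function is
$$\psi(z):=2\zeta\ln r-\sum_{i=1}^{2m}\ln h_i .$$
Finally, let $a:=(0_n^\top,1_{2m}^\top)^\top$.

**Algorithm 1** (see [3, 5]).

(S.0) Choose $z^0\in Z_I$, $\gamma\in(0,1)$ and $\zeta>m$. Set $k:=0$.

(S.1) Choose $\sigma_k\in(0,1)$, put $\tau_k:=\sigma_k\mu_k$, and solve
$$JH(z^k)d^k=-H(z^k)+\tau_ka. \tag{2}$$

(S.2) Let $t_k$ be the largest $t\in\{1,\eta_k,\eta_k^2,\dots\}$ with $z^k+td^k\in Z_I$ and
$$\psi(z^k+td^k)\le\psi(z^k)+\gamma t\nabla\psi(z^k)^\top d^k .$$

(S.3) Set $z^{k+1}:=z^k+t_kd^k$, increase $k$ by one, and return to (S.1).

Since $H\ne0$ on $Z_I$, no iterate solves (1). We call the sequence $\{z^k\}$ a *run*. A stepsize is *feasible* if it satisfies the first condition in (S.2), and *acceptable* if it satisfies both. We study the two backtracking rules of [3]:

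- **(F)** $\eta_k=\eta$ with a fixed $\eta\in(0,1)$;
- **(V)** $\eta_k=\max\{\frac12,\,1-\hat c\,r_k^\delta\}$ with $\hat c>0$ and $\delta\in(0,1)$.

The following result is [5, Theorem 4.3] for rule (F). For variable backtracking factors see [3, Theorem 2.1].

**Theorem 2.1.** *If $JH$ is nonsingular on $Z_I$ and $\limsup_k\sigma_k<1$, then every accumulation point of a run is a KKT point.*

## 3. Notations and assumptions

The relation $g_i\equiv g_j$ partitions $\{1,\dots,m\}$ into *classes*. Let $L$ be the subspace of all $z$ for which $w$ is constant on each class. For $z\in L$ and a class $G$, we write $g_G,w_G,h_G$ for the common values of $g_i,w_i,h_i$, $i\in G$. We also put $\lambda_G:=\sum_{i\in G}\lambda_i$. At a KKT point $\bar z$, let $\mathcal A$ be the set of classes with $g_G(\bar x)=0$, and let $I_<$ be the set of indices with $g_i(\bar x)<0$.

**Definition 3.1.** A KKT point $\bar z$ is *regular* if the matrix
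$$K:=\begin{pmatrix}J_xF(\bar x,\bar\lambda)&\big(\sum_{i\in G}\bar\lambda_iE_i(\bar x)\big)_{G\in\mathcal A}\\[2pt] \big(\nabla g_G(\bar x)^\top\big)_{G\in\mathcal A}&0\end{pmatrix}$$
of order $n+|\mathcal A|$ is nonsingular.

Regularity implies $\bar\lambda_G>0$ and $\nabla g_G(\bar x)\ne0$ for $G\in\mathcal A$. Hence all KKT points near a regular one have the same active classes and are regular as well.

**Assumption 3.2.**

(B1) $z^0\in L$.

(B2) There is a constant $c>0$ with $\tau_k\le c\,r_k\underline h_k$ for all $k$.

(B3) The run has a regular KKT point $\bar z$ as an accumulation point.

**Remark 3.3.** Let us compare this with the assumptions (A1)–(A6) of [3]. Conditions (A2) and (A3) are (B1) and (B2). To state the others, put $M:=J_xg\,(J_xF)^{-1}E$, and call an index set a *selection* if it consists of one index from each active class.

- (A1) The run is bounded.
- (A4) $J_xF$ is nonsingular on $\mathbb R^n\times\mathbb R^m_+$.
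- (A5) At every KKT point, the nonzero minors $\det M_{JJ}$ of the selections $J$ have the same sign, and some selection has $\det M_{JJ}\neq0$ and $\bar\lambda_j>0$ for all $j\in J$.
- (A6) $JH$ is nonsingular on $Z_I$.

Taking the Schur complement in $K$ and expanding its determinant column by column gives
$$\det K=\pm\det J_xF\sum_{J\text{ selection}}\Big(\prod_{j\in J}\bar\lambda_j\Big)\det M_{JJ}.$$
So (A4) and (A5) make every KKT point regular. Together with $\limsup_k\sigma_k<1$ and Theorem 2.1, the assumptions of [3] therefore imply Assumption 3.2.

For the examples we note that, under (A4), the system $JH(z)d=0$ reduces to $(M+\operatorname{diag}(w_i/\lambda_i))d_\lambda=0$. Hence (A6) holds if $M$ is always positive semidefinite. □

Without the index $k$, system (2) reads, for $i=1,\dots,m$,
$$J_xF\,d_x+E\,d_\lambda=-F, \tag{3}$$
$$\nabla g_i^\top d_x+d_{w,i}=-h_i+\tau, \tag{4}$$
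$$w_id_{\lambda,i}+\lambda_id_{w,i}=-h_{m+i}+\tau. \tag{5}$$
By (4), $z\in L$ implies $d\in L$. Thus (B1) keeps all iterates in $L$, as observed in [2]. We will use the quantities
$$p:=2(\zeta-m),\qquad\kappa:=(1-\gamma)p,\qquad\omega:=\min\big(\{1\}\cup\{w_G\mid G\in\mathcal A,\ |G|\ge2\}\big).$$
We write $X\asymp Y$ if $X=\mathcal O(Y)$ and $Y=\mathcal O(X)$.

## 4. Convergence analysis

In this section we fix a regular KKT point $\bar z$ and the constant $c$. We denote by $U$ a small ball around $\bar z$, which we shrink finitely many times. We consider points $z\in U\cap Z_I\cap L$ and numbers $0\le\tau\le c\,r\underline h$. The constants in the $\mathcal O$-terms of this section do not depend on $z$, $\tau$, the stepsize, or the run.

The first estimate of the next lemma corresponds to [3, Theorem 4.6]. The last one shows that the direction is close to a Lipschitz multiple of $H$, although $JH(\bar z)$ may be singular.

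**Lemma 4.1.** *The matrix $JH(z)$ is nonsingular. There is a matrix function $T$, Lipschitz continuous near $\bar z$, such that with $D(z):=T(z)H(z)$ we have*
$$\|d\|=\mathcal O(r),\qquad d_{\lambda,i}d_{w,i}=\mathcal O(r\,h_{m+i}),\qquad d_x=D(z)+\mathcal O(r\underline h/\omega).$$

**Proof.** For $G\in\mathcal A$ put $v_G:=\lambda_G^{-1}\sum_{i\in G}d_{\lambda,i}$. Summing (5) over $G$ and substituting back yields
$$d_{w,G}=-w_G(1+v_G)+\frac{|G|\tau}{\lambda_G},\qquad d_{\lambda,i}=\lambda_iv_G+\frac\tau{w_G}\Big(1-\frac{|G|\lambda_i}{\lambda_G}\Big)\quad(i\in G). \tag{6}$$
The last bracket is bounded, and it vanishes if $|G|=1$. For $i\in I_<$ we eliminate $d_{w,i}$ and $d_{\lambda,i}$ by (4) and (5). The remaining equations are
$$\Big(J_xF+\sum_{i\in I_<}\frac{\lambda_i}{w_i}E_i\nabla g_i^\top\Big)d_x+\sum_{G\in\mathcal A}v_G\sum_{i\in G}\lambda_iE_i=-F+\sum_{i\in I_<}\frac{h_{m+i}-\lambda_ih_i}{w_i}E_i+\mathcal O\Big(\frac\tau\omega\Big), \tag{7}$$
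$$\nabla g_G^\top d_x-w_Gv_G=\frac1{\lambda_G}\sum_{i\in G}h_{m+i}-h_G+\mathcal O(\tau)\qquad(G\in\mathcal A). \tag{8}$$
The matrix of this system for $(d_x,v)$ is Lipschitz in $z$ and equals $K$ at $\bar z$. So it has a Lipschitz inverse near $\bar z$. The same elimination applied to $JH(z)d=0$ gives $d=0$.

Apart from the $\mathcal O$-terms, the right-hand sides of (7) and (8) are linear in $H(z)$ with Lipschitz coefficients. This defines $T$ and gives the formula for $d_x$. Since $\underline h\le\lambda_iw_i$ for all $i$, we have $\underline h=\mathcal O(\omega)$. Hence $(d_x,v)=\mathcal O(r)$, and (4)–(6) give $\|d\|=\mathcal O(r)$.

Finally, (5) shows $d_{\lambda,i}/\lambda_i+d_{w,i}/w_i=-1+\mathcal O(r)$. For $i\in I_<$ the second quotient is $\mathcal O(r)$. For active $i$ the first one is $v_G+\mathcal O(\tau/h_{m+i})=\mathcal O(r)$ by (6). In both cases their product is $\mathcal O(r)$. □

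The negative curvature of constraint $i$ along the direction is measured by
$$P_i(z):=-\tfrac12D(z)^\top\nabla^2g_i(x)D(z).$$
Let $h_i(t)$ be the value of $h_i$ at $z+td$, and put
$$R_i(t):=g_i(x+td_x)-g_i(x)-t\nabla g_i(x)^\top d_x,\qquad A(t):=\psi(z+td)-\psi(z)-\gamma t\nabla\psi(z)^\top d .$$
A feasible $t$ is acceptable if and only if $A(t)\le0$.

**Lemma 4.2.** *For $t\in[0,1]$ and $i=1,\dots,m$ we have*
$$H(z+td)=(1-t)H(z)+\mathcal O(tr^2), \tag{9}$$
$$h_{m+i}(t)=(1-t+\mathcal O(tr))\,h_{m+i}, \tag{10}$$
$$h_i(t)=(1-t)h_i+t\tau+R_i(t), \tag{11}$$
$$R_i(t)=-t^2\big(P_i(z)+\mathcal O(r^3+r^2\underline h/\omega)\big)=\mathcal O(t^2r^2), \tag{12}$$
$$P_i(z+td)=(1-t)^2P_i(z)+\mathcal O(tr^3), \tag{13}$$
$$\nabla\psi(z)^\top d=-p+\mathcal O(r). \tag{14}$$
*For $t<1$ define $\xi_i(t)$ by $h_i(t)=(1-t)(1+\xi_i(t))h_i$. There is a constant $C_0>0$ such that a stepsize with $1-t\ge C_0r$ is feasible if and only if all $1+\xi_i(t)$ are positive. In that case*
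$$A(t)=p\ln(1-t)+\gamma pt-\sum_{i=1}^m\ln(1+\xi_i(t))+\mathcal O\Big(\frac{tr}{1-t}\Big). \tag{15}$$

**Proof.** Formulas (9)–(12) follow from Taylor's theorem, (3)–(5) and Lemma 4.1. By (9) and the Lipschitz continuity of $T$, we have $D(z+td)=(1-t)D(z)+\mathcal O(tr^2)$. Since $\nabla^2g_i$ is Lipschitz, (13) follows. Formula (14) follows from
$$\nabla\psi(z)^\top d=-p+\frac{2\zeta\tau\,a^\top H(z)}{r^2}-\sum_{i=1}^{2m}\frac\tau{h_i}.$$
If $1-t\ge C_0r$ with $C_0$ large, then by (10) no product $\lambda_iw_i$ vanishes between $z$ and $z+td$. So $\lambda$ and $w$ stay positive, which gives the feasibility criterion. Inserting (9), (10) and (14) into $A(t)$ gives (15). □

**Lemma 4.3.** *There is a constant $C_1$ with the following property. If $\beta\ge0$ and $R_i(t)\ge-\beta t^2h_i$ for all $t\in[0,1]$ and $i\le m$, then every positive $t\le(1-C_1r)/(1+C_1\beta)$ is acceptable. In particular, if $\beta_k$ is such a number at $z^k$, then*
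$$t_k\ge\eta_k\,\frac{1-C_1r_k}{1+C_1\beta_k}. \tag{16}$$

**Proof.** Let $C_1\ge\max\{2,C_0\}$. The bound on $t$ means $1-t\ge C_1(r+\beta t)$. By (11), $\xi_i(t)\ge-\beta t^2/(1-t)\ge-t/C_1$. Hence $t$ is feasible, and (15) gives $A(t)\le-\kappa t+\mathcal O(t/C_1)$. This is negative if $C_1$ is large. □

We shrink $U$ so that $C_1r\le\frac12$ on $U$. The potential function provides a first admissible value of $\beta$.

**Lemma 4.4.** *We have*
$$\prod_{i=1}^{2m}\frac r{h_i}=e^{\psi(z)}r^{-p}, \tag{17}$$
*and every factor is at least one. Consequently $\underline h\ge e^{-\psi(z)}r^{1+p}$, and Lemma 4.3 applies with some $\beta=\mathcal O(e^{\psi(z)}r^{1-p})$.*

**Proof.** Identity (17) restates the definition of $\psi$, and $h_i\le r$ for all $i$. By (12), we may take $\beta=\mathcal O(r^2/\underline h)$. □

**Remark 4.5.** In [3, Lemma 4.9] the lower bound on $\underline h$ is stated with the exponent $\zeta/m=1+p/(2m)$ in place of $1+p$. The proof uses $-\sum_i\ln h_i\ge-2m\ln\underline h$, but this inequality holds in the opposite direction. The range $\zeta<2m$ in [3] comes from this step. □

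**Lemma 4.6.** *There is a ball $U_0\subseteq U$ around $\bar z$ such that every run with* (B1), (B2) *and $z^{k_0}\in U_0$ stays in $U$ for $k\ge k_0$ and converges to a regular KKT point $z^*$. For $k\ge k_0$,*
$$r_{k+1}\le\Big(1-\frac{t_k}2\Big)r_k,\qquad\sum_{j\ge k}t_jr_j\le2r_k,\qquad\|z^k-z^*\|\asymp r_k. \tag{18}$$
*Moreover, $\sum_kt_k=\infty$ and $\psi(z^k)\to-\infty$.*

**Proof.** If $U$ is small and $z^k\in U$, then (9) and (14) give
$$|r_{k+1}-(1-t_k)r_k|\le\tfrac12t_kr_k,\qquad\psi(z^{k+1})\le\psi(z^k)-\tfrac12\gamma p\,t_k .$$
Thus $t_kr_k\le2(r_k-r_{k+1})$ and $\|z^{k+1}-z^k\|=\mathcal O(r_k-r_{k+1})$. For small $U_0$, the run therefore stays in $U$ and converges to some $z^*$ with $\|z^k-z^*\|=\mathcal O(r_k)$.

If $r_k$ did not tend to zero, Lemmas 4.3 and 4.4 would bound $t_k$ away from zero, contradicting $\sum_kt_kr_k<\infty$. So $z^*$ is a KKT point near $\bar z$, and $r_k=\mathcal O(\|z^k-z^*\|)$. Finally, $r_{k+1}\ge(1-\frac32t_k)r_k$ and $0<r_k\to0$ force $\sum_kt_k=\infty$. Hence $\psi(z^k)\to-\infty$. □

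The next lemma says that the curvature terms $P_i/r^2$ hardly change as long as the stepsizes stay away from one.

**Lemma 4.7.** *Let $\bar t<1$. In the situation of Lemma 4.6, let $j\ge k\ge k_0$, let $r_k$ be sufficiently small depending on $\bar t$, and let $t_l\le\bar t$ for $k\le l<j$. Put $\pi_j:=\prod_{l=k}^{j-1}(1-t_l)$. Then, for $i\le m$,*
$$r_j\asymp\pi_jr_k,\qquad\pi_j\omega_k=\mathcal O(\omega_j),\qquad h_i^j=\pi_j\big(h_i^k+\mathcal O(r_k^2)\big),\qquad P_i^j=\pi_j^2\big(P_i^k+\mathcal O(r_k^3)\big).$$
*The constants may depend on $\bar t$, but not on $j$ or $k$.*

**Proof.** By (9) and (10), step $l$ multiplies $r$ and each $h_{m+i}$ by $(1-t_l)(1+\mathcal O(t_lr_l))$. Since $\sum_lt_lr_l\le2r_k$, and $w_G\asymp\sum_{i\in G}h_{m+i}$ for $G\in\mathcal A$, the first two claims follow. By (9) and (13), step $l$ changes $h_i^l/\pi_l$ by $\mathcal O(r_k\,t_lr_l)$ and $P_i^l/\pi_l^2$ by $\mathcal O(r_k^2\,t_lr_l)$. Summation gives the other two claims. □

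## 5. Linear and superlinear convergence

From now on, the constants in statements about $k\to\infty$ may depend on the run.

**Theorem 5.1.** *Let Assumption 3.2 hold. Then $z^k\to\bar z$ and $\|z^k-\bar z\|\asymp r_k$. Moreover:*

(a) *Let $\zeta\le m+\frac12$. Under* (F), *$t_k\ge\eta$ for all large $k$, and $r_k\to0$ Q-linearly. Under* (V), *the convergence is Q-superlinear, with order at least $1+\min\{\delta,1-p\}$.*

(b) *Let all $g_i$ be convex near $\bar x$. Then the conclusions of* (a) *hold for every $\zeta>m$, with order at least $1+\delta$ under* (V).

(c) *Let $\zeta>m+\frac12$. Then $r_k=\mathcal O(k^{-1/(p-1)})$ under both rules.*

**Proof.** By (B3) the run enters $U_0$, so Lemma 4.6 applies, and necessarily $z^*=\bar z$.

In case (a), Lemma 4.4 gives $\beta_k=\mathcal O(e^{\psi(z^k)}r_k^{1-p})$. This tends to zero even for $p=1$, because $\psi(z^k)\to-\infty$. In case (b) we have $R_i\ge0$ and take $\beta_k=0$. Under (F), Lemma 4.3 shows that $\eta$ is eventually acceptable, and (18) gives the linear rate. Under (V), (16) gives $1-t_k=\mathcal O(r_k^\delta+\beta_k)$. Then (9) yields $r_{k+1}=\mathcal O(r_k(r_k^\delta+\beta_k))$.

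In case (c), (16) and Lemma 4.4 give $t_k\ge c_1r_k^{p-1}$ for some $c_1>0$ and all large $k$. By (18),
$$r_{k+1}^{1-p}\ge r_k^{1-p}\Big(1+\frac{p-1}2t_k\Big)\ge r_k^{1-p}+\frac{(p-1)c_1}2 ,$$
and the assertion follows. □

For $\zeta>m+\frac12$ the potential alone no longer bounds the stepsize from below. Under rule (F) a second mechanism helps. Backtracking can shorten a step by almost the factor $\eta$ more than necessary, and such short steps reduce the ratios $P_i/h_i$.

**Theorem 5.2.** *Let Assumption 3.2 hold with rule* (F). *Suppose that $\zeta\le m+1$ and $2\eta(1-\gamma)(\zeta-m)<1$. Then $\inf_kt_k>0$. Hence $r_k\to0$ Q-linearly, and $z^k\to\bar z$ R-linearly.*

**Proof.** The hypotheses say $p\le2$ and $\eta\kappa<1$. Since $\psi(z^k)\to-\infty$, the product in (17) is $o(r_k^{-2})$. Keeping one factor gives $r_k^3/\underline h_k\to0$. An active class with two different members $i,j$ contributes the factors $r/(\lambda_iw_G)$ and $r/(\lambda_jw_G)$, so $r_k^2/w_G^k\to0$. Thus
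$$\varepsilon_k:=r_k+r_k^3/\underline h_k+r_k^2/\omega_k\to0 .$$
Put $b_i^k:=P_i^k/h_i^k$ and $B_k:=\sum_{i=1}^m\max\{b_i^k,0\}$. By (12), Lemma 4.3 applies with $\beta_k=B_k+\mathcal O(\varepsilon_k)$. In view of (16) and (18), it suffices to show that $\{B_k\}$ is bounded. Suppose it is not.

*Step 1: Only finitely many unit steps occur.* Choose a large $k$ and an index $i$ with $b_i^k\ge1$. We show by induction that in every iteration $j\ge k$ we have $R_i\le0$ on $[0,1]$ and $t_j\le\eta$.

Assume this for the iterations $k,\dots,j-1$. Then (11) and (B2) give $h_i^{l+1}\le(1-t_l+ct_lr_l)h_i^l$ for these iterations, so $\underline h_j\le h_i^j=\mathcal O(\pi_jh_i^k)$. Since $r_k^3\le\varepsilon_kh_i^k\le\varepsilon_kP_i^k$, Lemma 4.7 gives $P_i^j\ge\frac12\pi_j^2h_i^k$, as well as
$$\tau_j+r_j^3+\frac{r_j^2\underline h_j}{\omega_j}=\pi_j^2\,\mathcal O\Big(r_kh_i^k+r_k^3+\frac{r_k^2h_i^k}{\omega_k}\Big)=\mathcal O(\varepsilon_kP_i^j).$$
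The constant is independent of $j$ and $k$. If $k$ was chosen large enough, (12) yields $R_i(t)\le-\frac12t^2P_i^j$ in iteration $j$, and $h_i(1)=\tau_j+R_i(1)<0$. So the unit step is infeasible, and the induction is complete.

*Step 2: The negative parts of the $b_i^k$ tend to zero.* Let $k$ be large, and write $t=t_k\le\eta$ and $\xi_i=\xi_i(t_k)$. The symbol $o(t)$ denotes $t_k$ times a null sequence. By (9), $r_{k+1}\asymp r_k$, so $r_k^3/h_i^{k+1}\to0$. Now (11)–(13) give
$$\xi_i=-\frac{t^2b_i^k}{1-t}+o(t),\qquad b_i^{k+1}=\frac{(1-t)\,b_i^k}{1+\xi_i}+o(t), \tag{19}$$
where $1+\xi_i>0$. If $b_i^k\le0$, then $(1-t)/(1+\xi_i)\le1-t/2$. Hence, for either sign of $b_i^k$,
$$\max\{-b_i^{k+1},0\}\le(1-t_k/2)\max\{-b_i^k,0\}+o(t_k).$$
Since $\sum_kt_k=\infty$, we obtain $\max\{-b_i^k,0\}\to0$. In the first formula of (19) we may therefore replace $b_i^k$ by its positive part.

*Step 3: A recursion for $B_k$.* In (15) we use $A(t)\le0$, $\ln(1-t)\ge-t/(1-t)$ and $-\ln(1+\xi_i)\ge-\xi_i$. This yields
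$$t_k(B_k-\gamma p)\le\kappa+o(1). \tag{20}$$
In particular $t_kB_k=\mathcal O(1)$ and $\xi_i=\mathcal O(t)$. Further, $A(t)\le0$ gives $\prod_i(1+\xi_i)\ge\frac12(1-\eta)^p$, and each factor is at most $2$. So each factor is bounded away from zero, and $1/(1+\xi_i)=1-\xi_i+\mathcal O(t^2)$. With (19) we get
$$B_{k+1}-B_k\le t_kB_k\big(t_kB_k-1+\mathcal O(t_k)+o(1)\big)+o(t_k). \tag{21}$$
In particular, $B_{k+1}-B_k\le C_2$ for some constant $C_2$.

*Step 4: Intervals that $B_k$ cannot cross.* Choose $\kappa<\kappa_1<\kappa_2<1/\eta$, and let $I_\ell:=[\kappa_1\eta^{-\ell},\kappa_2\eta^{-\ell}]$. Let $k$ and $\ell$ be large and $B_k\in I_\ell$. Then (20) excludes $t_k\ge\eta^\ell$. Since $t_k$ is a power of $\eta$, we have $t_k\le\eta^{\ell+1}$ and $t_kB_k\le\eta\kappa_2<1$. By (21), $B_{k+1}\le B_k$.

Thus there are $k_1$ and $\ell_1$ such that $B_k\in I_\ell$ implies $B_{k+1}\le B_k$ whenever $k\ge k_1$ and $\ell\ge\ell_1$. Choose $\ell\ge\ell_1$ such that $I_\ell$ lies above $B_{k_1}$ and is longer than $C_2$. By induction, $B_k\le\kappa_2\eta^{-\ell}$ for all $k\ge k_1$. This contradiction completes the proof. □

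## 6. Slow convergence

We now show that, for large weights, slow runs exist near every regular KKT point at which some constraint has negative curvature.

**Theorem 6.1.** *Let $\bar z$ be a regular KKT point. Let $G_*$ be a class with $s$ members whose constraint $g_*$ has a Hessian $\nabla^2g_*(\bar x)$ that is not positive semidefinite. Fix $c>0$ and put*
$$\vartheta:=\frac{2(1-\gamma)(\zeta-m)}s .$$
*In each of the following cases there is a set $V\subseteq Z_I\cap L$, open in $L$ and with $\bar z$ in its closure, such that every run with $z^0\in V$ and* (B2) *converges to a regular KKT point and behaves as stated.*

(a) *Rule* (V) *and $\zeta>m+s/2$: we have $\liminf_kr_{k+1}/r_k>0$.*

(b) *Rule* (V) *and $\vartheta>1$: we have $kt_k\to1/(\vartheta-1)$ and $r_k=k^{-1/(\vartheta-1)+o(1)}$.*

(c) *Rule* (F) *and $\eta\vartheta>1$: we have $t_k\asymp1/k$ and $r_k=k^{-\alpha+o(1)}$, where*
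$$\alpha=\frac1{\ln(1/\eta)}\,\ln\frac{\eta(\vartheta-1)}{\eta\vartheta-1}.$$

**Proof.** Write $h_*$ and $P_*$ for the common values of $h_i$ and $P_i$ on $G_*$, and let $b:=P_*/h_*$.

*Step 1: The starting points.* Let $V_\varepsilon$ be the set of all $z\in Z_I\cap L$ with $\|z-\bar z\|<\varepsilon$, $b>1/\varepsilon$, and
$$P_*>c_0r^2,\qquad\omega>c_0r,\qquad h_i>c_0r\quad(i\in\{1,\dots,m\}\setminus G_*). \tag{22}$$
This set is open in $L$. We show that for a suitable $c_0>0$ its closure contains $\bar z$ for every small $\varepsilon$.

Choose $\bar v$ with $\bar v^\top\nabla^2g_*(\bar x)\bar v<0$. If $G_*$ is active, then $\nabla g_*(\bar x)\neq0$, and after a perturbation and a change of sign we also have $\nabla g_*(\bar x)^\top\bar v<0$. Let $C>\max_i|\nabla g_i(\bar x)^\top\bar v|$. For $\varsigma\downarrow0$ define
$$x=\bar x+\varsigma\bar v,\qquad\lambda=\bar\lambda+\varsigma^21_m,\qquad w_i=\begin{cases}-g_i(x)+\varsigma^3,&i\in G_*,\\-g_i(x)+C\varsigma,&i\notin G_*.\end{cases}$$
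These points lie in $Z_I\cap L$ and tend to $\bar z$. They satisfy $r=\mathcal O(\varsigma)$ and $w_G\asymp\varsigma$ for $G\in\mathcal A$. For $\tau=0$, the right-hand side of (7), (8) equals $-\varsigma K\binom{\bar v}0+\mathcal O(\varsigma^2)$. Hence $D(z)=-\varsigma\bar v+\mathcal O(\varsigma^2)$. So $P_*$ is positive and of exact order $\varsigma^2$, and $b\to\infty$. This proves the claim. We take $V=V_\varepsilon$ with $\varepsilon$ small, so that Lemma 4.6 applies with $k_0=0$.

*Step 2: A scalar recursion.* Fix $\bar t<1$, let $\varepsilon$ be small depending on $\bar t$, and suppose that $t_l\le\bar t$ for all $l<k$. By Lemma 4.7, (22) holds at $z^k$ with a smaller constant that is independent of $k$ and $\varepsilon$. At $z=z^k$ we then have $r^3+r^2\underline h/\omega=\mathcal O(rP_*+rh_*)$. So (11) and (12) give
$$\frac{h_*(t)}{h_*}=1-t-t^2b\,(1+\mathcal O(r))+\mathcal O(tr)\qquad(0\le t\le1). \tag{23}$$
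For $t\le\bar t$ and $i\notin G_*$ we have $\xi_i(t)=\mathcal O(tr)$. Thus a stepsize $t\le\bar t$ is feasible exactly if (23) is positive. In that case (15) and (13) give
$$A(t)=p\ln(1-t)+\gamma pt-s\ln\frac{h_*(t)}{(1-t)h_*}+\mathcal O(tr), \tag{24}$$
$$b(z+td)=b\,\frac{(1-t)^2+\mathcal O(tr)}{h_*(t)/h_*}. \tag{25}$$

*Step 3: Proof of* (b) *and* (c). Take $\bar t=\frac12$. We show inductively that $b_k>1/\varepsilon$ and $t_k\le\frac12$. Put $e:=r+1/b$, which is $\mathcal O(\varepsilon)$ when $b>1/\varepsilon$.

By (23), every feasible $t$ has $t^2b=\mathcal O(1)$, and so $t\le\frac12$. If $t$ is acceptable, then (24) and $-\ln(1+\xi)\ge-\xi$ give
$$s\,tb\,(1-\mathcal O(r))\le\kappa+\mathcal O(t+r).$$
This implies first $t=\mathcal O(1/b)$ and then $tb\le\vartheta+\mathcal O(e)$. Conversely, every $t$ with $tb\le\vartheta$ is feasible and satisfies $A(t)=st\,(tb-\vartheta+\mathcal O(e))$. For $u_k:=t_kb_k$ and a constant $C_3$ we conclude, using (25) for the second formula, that
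$$\eta_k(\vartheta-C_3e_k)\le u_k\le\vartheta+C_3e_k,\qquad b_{k+1}-b_k=u_k(u_k-1)+\mathcal O(e_k). \tag{26}$$
In both cases (b) and (c), the lower bound on $u_k$ exceeds a constant larger than one if $\varepsilon$ is small. So the increments of $b_k$ lie between two positive constants. This closes the induction and gives $b_k\asymp k$, $t_k\asymp1/k$ and $e_k\to0$. By (9),
$$\ln r_k=-(1+o(1))\sum_{j<k}t_j. \tag{27}$$

In case (b), $\eta_k\to1$. So $u_k\to\vartheta$ and $b_k/k\to\vartheta(\vartheta-1)$. Hence $kt_k\to1/(\vartheta-1)$, and (27) gives the rate.

In case (c), let $\hat u(y)$ be the unique number of the form $\eta^\ell\exp(y)$, $\ell\in\mathbb Z$, in $(\eta\vartheta,\vartheta]$. This function has period $\ln(1/\eta)$ and one jump per period. By (26), $u_k=\hat u(\ln b_k)$ unless $\ln b_k$ is within $\mathcal O(e_k)$ of a jump, and
$$t_k=(1+o(1))\,\frac{\ln b_{k+1}-\ln b_k}{u_k-1}.$$
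The increments of $\ln b_k$ tend to zero, and $1/(u_k-1)$ is bounded. Comparing with Riemann sums, we see that $(\sum_{j<k}t_j)/\ln b_k$ converges to the mean value of $1/(\hat u-1)$ over a period. This mean value is
$$\frac1{\ln(1/\eta)}\int_{\eta\vartheta}^{\vartheta}\frac{du}{u(u-1)}=\alpha .$$
Since $\ln b_k/\ln k\to1$, (27) proves (c).

*Step 4: Proof of* (a). Here $p>s$. Choose $\overline b\in(0,1]$ with $(p-s)\ln\overline b+\gamma p<0$, and put $\underline b:=\overline b^{\,2}/16$ and $\bar t:=1-\underline b/8$. We show inductively that $b_k\ge\underline b$ and $t_k\le\bar t$. By (9) this proves (a).

Let $b_k\ge\underline b$. By (23), every feasible $t$ satisfies $1-t\ge\min\{b_k,1\}/8$, so $t_k\le\bar t$. If $b_k\ge\overline b$, then (23) and (25) give $b_{k+1}\ge\frac12b_k(1-t_k)\ge\underline b$.

It remains to treat $b_k\in[\underline b,\overline b]$. Consider
$$A_0(t,b):=p\ln(1-t)+\gamma pt-s\ln\Big(1-\frac{t^2b}{1-t}\Big).$$
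At $t=1/(1+b)$ this function is defined and equals $(p-s)\ln\frac b{1+b}+\gamma pt$, which is negative for $b\le\overline b$. By compactness there is an $\varepsilon_1>0$ such that $A_0$ is defined and negative on the compact set
$$b\in[\underline b,\overline b],\qquad\frac1{1+b}\le t\le\frac1{1+b}+2\varepsilon_1 .$$
On this set $1-t>t^2b\ge\underline b/4$, so $t\le\bar t$. By (23) and (24), all these stepsizes are acceptable if $\varepsilon$ is small. Consecutive trial stepsizes differ by at most $1-\eta_k<\varepsilon_1$. Therefore $t_k\ge1/(1+b_k)+\varepsilon_1$, and
$$(1-t_k)^2-(1-t_k-t_k^2b_k)=t_k\big(t_k(1+b_k)-1\big)\ge\varepsilon_1/2 .$$
For small $\varepsilon$, (23) and (25) now give $b_{k+1}\ge b_k$. □

## 7. Two examples and the thresholds

In both examples each player solves a convex problem with a strictly convex cost function, and the KKT point is unique.

**Example 7.1.** Consider two players with scalar strategies $x_1$ and $x_2$:
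$$\begin{aligned}&\text{Player 1:}\quad\min_{x_1}\ \tfrac12x_1^2\quad\text{s.t.}\quad x_1-1-x_2^2\le0,\qquad x_1-j\le0\quad(j=2,\dots,m),\\&\text{Player 2:}\quad\min_{x_2}\ \tfrac12x_2^2 .\end{aligned}$$
The only KKT point has $\bar x=0$ and $\bar\lambda=0$, and no constraint is active. We have $J_xF=I$ and $M=1_m1_m^\top$. So (A4)–(A6) hold by Remark 3.3, and even $JH(\bar z)$ is nonsingular. Theorem 6.1 applies to the first constraint with $s=1$. The resulting runs converge, so they satisfy all of (A1)–(A6).

The experiment in [3, Section 7] uses $m=6$, $\zeta=9$ and $\gamma=0.01$, which gives $\vartheta=5.94$. With these parameters, the runs of Theorem 6.1 behave as follows.

| backtracking rule | rate asserted in [3] | $\lim_k \ln r_k/\ln k$ |
|---|---|---|
| (F), $\eta=0.5$ | Q-linear | $-\log_2(4.94/3.94)\approx-0.326$ |
| (V), $\hat c=1$, $\delta=0.4$ | Q-order at least $1.4$ | $-1/4.94\approx-0.202$ |

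These runs also have $h_1^k=P_1^k/b_k\asymp r_k^2/k$, which contradicts [3, Lemma 4.9] directly. □

For small $\eta$, Theorem 6.1(c) needs a large weight. The second example shows that no choice of $\eta$ and $\gamma$ is safe beyond $\zeta=m+1$. Its run alternates between phases of unit steps and long phases of very short steps.

**Theorem 7.2.** *Let $m\ge1$, $\gamma,\eta\in(0,1)$, $\zeta>m+1$ and $0<\varrho<p-2$. There are a GNEP with $m$ constraints and a run with rule* (F) *that satisfy Assumption 3.2 and* (A1)–(A6), *such that $\limsup_kk^{1/\varrho}r_k>0$.*

**Proof.** *Step 1: A family of games.* Let $\chi(v)$ be the product of $(1-v)(v-\frac12)$ and a smooth cutoff function that takes values in $[0,1]$, equals one on $[\frac34,\frac32]$, and is supported in $[\frac12,2]$. Then $\chi(1)=0$, and
$$\chi(v')-\chi(v)-\chi'(v)(v'-v)\le-\tfrac18(v'-v)^2\qquad\big(v\in[\tfrac78,1],\ v'\in[0,v]\big). \tag{28}$$
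Indeed, for $v'\ge\frac12$ the function $\chi$ lies below the parabola. For $v'\le\frac12$ it vanishes, while the tangent at $v$ is at least $(v-\frac12)^2\ge\frac18$.

For a finite or infinite list of positive *centers* with $\rho_1\le1$ and $\rho_{l+1}<\rho_l/4$, put $\phi(y):=\sum_l\rho_l^3\chi(y/\rho_l)$. The summands have disjoint supports. So $\phi^{(i)}(y)=\mathcal O(|y|^{3-i})$ for $i=0,\dots,3$ and $y\ne0$, and $\phi$ is $C^2$ with Lipschitz second derivative. Consider
$$\begin{aligned}&\text{Player 1:}\quad\min_{x_1}\ \tfrac12x_1^2\quad\text{s.t.}\quad x_1^2-1-y+\phi(y)\le0,\qquad jx_1^2+y^2-1\le0\quad(j=2,\dots,m),\\&\text{Player 2:}\quad\min_y\ \tfrac14\exp(2y)-\tfrac12y .\end{aligned}$$
The only KKT point is $x_1=y=0$, $\lambda=0$, $w=1_m$. The matrix $J_xF$ is diagonal with positive entries, and $M$ is a nonnegative multiple of $(ij)_{i,j=1}^m$. So (A4)–(A6) hold, and the KKT point is regular.

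*Step 2: The run.* Fix $q\in(2+\varrho,p)$ and a small $y_0>0$. Start with $x_1=0$, $y=y_0$ and $\lambda=y_01_m$, and choose $w$ such that $h_1=y_0^2$ and $h_j=y_0$ for $2\le j\le m$. Choose $\sigma_k$ such that
$$\tau_k=h_1^k\,y_k^{1+q}.$$
All constants in this step are independent of the centers.

The variable $x_1$ stays zero, and $d_y=-\frac12(1-\exp(-2y))$. The map $\mathcal N(y):=y+d_y$ is positive and increasing for $y>0$, with $\mathcal N(y)=y^2(1+\mathcal O(y))$. Hence $y_k$ is positive and decreasing, $\sum_kt_ky_k\le2y_0$, and $\sigma_k\le2my_k^{1+q}\le\frac12$. Put
$$e:=\max\Big\{\frac{h_1}y,\ \max_{2\le j\le m}\Big|\frac{h_j}y-1\Big|\Big\},\qquad f:=\max_{j\le m}\Big|\ln\frac{\lambda_j}y\Big| .$$
As long as $e,f\le\frac12$, we have $w_j=1+\mathcal O(y)$, $r\asymp y$, $h_j\asymp y$ for $2\le j\le2m$, and $\tau=\mathcal O(y^4)$. Moreover, (4) gives $|d_{w,j}/y+1|\le e+\mathcal O(y)$ for all $j\le m$.

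A step $t\le\eta$ maps each of the quantities $y$, $h_j$, $\lambda_j$ ($j\le m$) to $(1-t)$ times its value plus $\mathcal O(ty^2)$. So it increases $e$ and $f$ by at most $\mathcal O(ty)$. At the trial point of the unit step, marked by $+$, we have
$$y^+=\mathcal N(y),\qquad h_1^+=\mathcal O(y^3),\qquad h_j^+=\tau+d_y^2\quad(2\le j\le m),\qquad\lambda_j^+=\frac{\tau-\lambda_jd_{w,j}}{w_j}. \tag{29}$$
So a unit step gives $e^+=\mathcal O(y)$ and $f^+\le f+\mathcal O(e+y)$.

Since every unit step resets $e$, both $\sup_ke_k$ and the sum of the $e_k$ over the unit steps are $\mathcal O(y_0+\sum_kt_ky_k)=\mathcal O(y_0)$. Hence $f_k=\mathcal O(y_0)$ as well. For small $y_0$, induction shows $e_k,f_k\le\frac12$ for all $k$. In particular, the run is bounded and $\underline h_k\asymp h_1^k$, which gives (B2). By Theorem 2.1 the run converges to the KKT point. Thus all assumptions hold for every choice of the centers.

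*Step 3: Finitely many centers.* Suppose that the list is finite and $y<\rho_l/2$ for all $l$. Then $h_1^+=\tau=h_1y^{1+q}$. By (29), the unit step is feasible, and it multiplies $r$ and each of $h_2,\dots,h_{2m}$ by a factor $\asymp y$. So it changes $\psi$ by
$$\big(2\zeta-(2m-1)-(1+q)\big)\ln y+\mathcal O(1)=(p-q)\ln y+\mathcal O(1),$$
whereas $\nabla\psi^\top d=\mathcal O(1)$. Hence all late steps are unit steps. Each of them multiplies $h_1/y^{1+q}$ by $1+\mathcal O(y)$, so this quotient stays bounded. Consequently $h_1^k\le y_k^{3+\varrho}$ for all large $k$.

*Step 4: Choice of the centers.* We begin with the empty list. Given $\rho_1,\dots,\rho_l$, consider the corresponding run. By Step 3 we can choose an index $k$, larger than all indices chosen before, with
$$t_{k-2}=t_{k-1}=1,\qquad2y_k<y_{k-1},\qquad h_1^k\le y_k^{3+\varrho},$$
and, if $l\ge1$, with $2y_k<\mathcal N(\rho_l/2)$. Put $\rho_{l+1}:=y_k$.

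The new center does not change $z^0,\dots,z^k$. Indeed, all trial points of the iterations $j\le k-2$ have $y\ge\mathcal N(y_{k-2})=y_{k-1}>2\rho_{l+1}$. The first trial point of iteration $k-1$ has $y=\rho_{l+1}$, where the new summand vanishes, and $H$ involves only the values of $\phi$. So this point is still accepted. Continuing indefinitely, we obtain a game whose run visits every center $\rho$ with $h_1\le\rho^{3+\varrho}$.

*Step 5: The delay at a center.* Consider the $Q$ iterations $j$ with $y_j\in[\frac78\rho,\rho]$. Their trial points have $y>\mathcal N(\rho/2)$, so they avoid the supports of all other summands of $\phi$. In these iterations $\rho/2\le|d_y|\le\rho$ and $\tau\le h_1$. Thus (11) and (28) give
$$0<h_1^{j+1}\le h_1^j-\tfrac1{32}\rho^3t_j^2 .$$
Hence $\sum_jt_j^2\le32\rho^\varrho$. On the other hand, crossing the interval requires $\sum_jt_j\ge\frac18$. The Cauchy–Schwarz inequality yields $Q\ge2^{-11}\rho^{-\varrho}$. The last of these iterations has $j\ge Q$ and $r_j\ge y_j\ge\frac78\rho$. Therefore $j^{1/\varrho}r_j\ge\frac78\,2^{-11/\varrho}$, and this happens for infinitely many $j$. □

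We can now state the main result.

**Theorem 7.3.** *Fix $m\ge1$, $\gamma\in(0,1)$, $\zeta>m$ and the parameters of the backtracking rule. Consider all runs that satisfy Assumption 3.2, for all GNEPs with $m$ constraints.*

(a) *Under rule* (V), *all these runs converge Q-superlinearly if and only if $\zeta\le m+\frac12$.*

(b) *Under rule* (F), *let*
$$\zeta^*:=m+\min\Big\{1,\ \frac1{2\eta(1-\gamma)}\Big\}.$$
*If $\zeta<\zeta^*$, then $\|H(z^k)\|\to0$ Q-linearly for all these runs. If $\zeta>\zeta^*$, then for some run the convergence is not even R-linear.*

*The counterexamples in* (a) *and* (b) *also satisfy* (A1)–(A6).

**Proof.** Part (a) follows from Theorem 5.1(a) and from Theorem 6.1(a) applied to Example 7.1. The first claim in (b) follows from Theorem 5.2. If $\zeta>\zeta^*$, then $\eta\kappa>1$ or $p>2$. In the first case we apply Theorem 6.1(c) to Example 7.1, and in the second case we use Theorem 7.2. □

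## 8. Conclusion and outlook

Under Assumption 3.2, the local speed of the potential reduction algorithm is governed by the difference $\zeta-m$. The choice $\zeta\le m+\frac12$ gives linear convergence with the fixed backtracking rule and superlinear convergence with the adaptive one. If the constraints are convex in the full strategy vector, every weight gives these rates, which confirms the conclusions of [3] for that class and for the experiment reported there. Convexity of each player's own problem is not enough: a single inactive constraint that is concave in a rival's variable can reduce the rate to a small power of $1/k$.

Three questions remain. Theorem 5.2 covers $\zeta=\zeta^*$ only if $2\eta(1-\gamma)<1$. For rule (F) and $p>2$, Theorems 5.1(c) and 7.2 place the worst-case exponent of $1/\varepsilon$ in the number of iterations needed to reach $\|H(z^k)\|\le\varepsilon$ between $p-2$ and $p-1$, and we have not determined its exact value. Finally, our analysis uses (B2), so it does not cover constant centering parameters.
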